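# NORM DISPERSION CONTROLS THE HETEROGENEITY OF CONVEX CLIENTS: A SHARP √min{m, d} LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for two-level normalized federated optimization involve two parameters that are treated as unrelated. Heterogeneity compares client gradients as vectors, while the norm dispersion δ compares only their lengths, and only on average over clients. We show that, for convex clients, the second controls the first. Consider $m$ strongly convex clients in $\mathbb R^d$ with a fixed condition number. If their gradients at a point have norm at most $P$ and the dispersion is at most δ on a surrounding ball, then the worst-case mean heterogeneity at that point is
$$\Theta\Big(\min\big\{P,\ \min\{m,d\}^{1/4}\sqrt{\delta P}\big\}\Big).$$
The bound is therefore uniform in the number of clients, although δ controls the norm gap of a given pair only up to a factor $m$. We also find the sharp order for the $k$-th most deviant client, for every $k$. For general convex, $(L_0,L_1)$-smooth clients, we show that $1/\sqrt{\min\{m,d\}}$ is the exact scale below which relative dispersion forces the gradients to agree. For stochastic gradients, we obtain a lower bound on δ that does not decrease with the number of workers.

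## 1 INTRODUCTION

Convergence bounds in federated learning (McMahan et al., 2017) usually depend on how far the client gradients lie from their average (Karimireddy et al., 2020). Normalization brings in a second quantity. Anonymous (2027) analyze a method in which the clients and the server both normalize their steps. Their error floor contains the *norm dispersion* δ, the mean absolute deviation of the gradient norms from their harmonic mean.

That work shows that small heterogeneity does not bound δ. It also observes that small δ imposes no alignment, since vectors of equal length can point anywhere. This is correct at any single point. However, a dispersion bound that does not depend on the initialization must hold on a whole region, and gradients of convex functions cannot be chosen independently from point to point. This raises a question: *how much heterogeneity can a population of convex clients hide behind a small norm dispersion?*

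For two functions, related rigidity is known. Convex functions that are bounded below and have identical gradient norms differ by a constant (Boulmezaoud et al., 2018), and this is stable under uniformly small perturbations (Daniilidis & Drusvyatskiy, 2023). These results do not answer the question, because δ is an average. Every client may have its own region in which its gradient norm is far from the others, and its gradient flow may run through that region. A pairwise comparison only sees a gap of $m\delta$, which is useless for a large population.

We compare all clients at once. We perturb a point by one Gaussian vector shared by all clients, and recover each client's disagreement from a different projection of that vector. We then move the point along the geometric median of the client gradients, a direction in which convexity gives every client's main term the same sign.

Our results are as follows.

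- **A sharp law for mean heterogeneity.** At a fixed condition number, squared mean heterogeneity is $O(\sqrt{\min\{m,d\}}\,\delta P)$. Up to the trivial cap $P^2$, this order is attained for all $m,d\ge2$ and all δ (Theorems 3.1 and 3.2).
- **A sharp threshold under generalized smoothness.** Without strong convexity, heterogeneity is forced to vanish exactly when relative dispersion is $o(1/\sqrt{\min\{m,d\}})$ (Theorem 3.3).
- **The full profile across clients.** The $k$-th largest squared deviation has worst-case order $\min\{P^2,(m/k)\sqrt{\min\{k,d\}}\,\delta P\}$ (Theorem 4.1).
- **A limit on averaging.** For strongly convex sample losses, gradient noise forces a positive δ regardless of the number of workers (Corollary 4.2).

## 2 PROBLEM SETUP

There are $m\ge2$ differentiable client objectives $F_i:\mathbb R^d\to\mathbb R$, and $f=\frac1m\sum_iF_i$.

### 2.1 Assumptions on the Objective

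We consider two classes of clients.

**Assumption 2.1** (Strong convexity and smoothness). Each $F_i$ is μ-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 2.2** (Convexity and $(L_0,L_1)$-smoothness). Each $F_i$ is convex, and whenever $\|y-x\|\le1/L_1$,
$$\|\nabla F_i(y)-\nabla F_i(x)\|\le(L_0+L_1\|\nabla F_i(x)\|)\|y-x\|.$$

The second smoothness model originates with Zhang et al. (2020) and is the one used by Anonymous (2027).

### 2.2 Norm Dispersion and Heterogeneity

Let $H(x)$ be the harmonic mean of the numbers $\|\nabla F_i(x)\|$, extended continuously by $H(x)=0$ when one of them vanishes. Define
$$\delta(x)=\frac1m\sum_{i=1}^m\big|\|\nabla F_i(x)\|-H(x)\big|,\qquad \sigma(x)=\frac1m\sum_{i=1}^m\|\nabla F_i(x)-\nabla f(x)\|.$$
The quantity $\delta(x)$ is the one bounded in Assumption 2.5 of Anonymous (2027), for a round that starts at $x$ and uses one exact gradient per client. Our theorems assume a bound on $\delta(\cdot)$ over a ball. They make no claim about dispersion measured along a single trajectory.

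### 2.3 Notation

We write $\nu=\min\{m,d\}$, $P(x)=\max_i\|\nabla F_i(x)\|$, and $\operatorname{avg}_i=\frac1m\sum_i$. The $k$-th largest of the numbers $\|\nabla F_i(x)-\nabla f(x)\|$ is $\sigma_{(k)}(x)$. Closed Euclidean balls are denoted by $B(x,R)$. The letter $C$ denotes an absolute constant that may change between lines, and $C_\kappa=C\kappa^3\log(2\kappa)$.

## 3 MAIN RESULTS

### 3.1 Strongly Convex Case

Our first result turns a bound on lengths into a bound on vectors.

**Theorem 3.1** (Upper bound). *Let Assumption 2.1 hold, fix $x\in\mathbb R^d$, and put $P=P(x)$. If $\delta(\cdot)\le\delta$ on $B(x,2P/\mu)$, then*
$$\sigma(x)^2\le C_\kappa\sqrt{\min\{m,d\}}\;\delta P.$$

Appendix B derives this from a maximum principle established in Appendix A. In fixed dimension the bound is independent of $m$, and for a fixed number of clients it is independent of $d$. Together with the trivial estimate $\sigma(x)\le2P$, it is optimal in $m$, $d$, δ and $P$ simultaneously.

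**Theorem 3.2** (Lower bound). *For every $\kappa>1$ there is $c_\kappa>0$ with the following property. For all $m,d\ge2$ and $\mu,\delta,P>0$, there are $C^\infty$ clients satisfying Assumption 2.1, with a common minimizer and with $\delta(\cdot)\le\delta$ on $\mathbb R^d$, and there is a point $x$ with $P(x)=P$ such that*
$$\sigma(x)^2\ge c_\kappa\min\big\{P^2,\ \sqrt{\min\{m,d\}}\;\delta P\big\}.$$

Appendix D gives the construction. In it, all gradient norms at $x$ are exactly equal, so the heterogeneity can be detected only from norms at other points.

### 3.2 Convex Case

Linear objectives with unit gradients have zero dispersion and arbitrary directions. The non-convex pair $\pm\cos x_1$ also has zero dispersion. Convexity, together with the existence of a minimizer for one client, excludes both examples and is enough for a bound.

**Theorem 3.3** (Convex). *Let Assumption 2.2 hold, and let $z$ minimize one of the $F_i$. Fix $x\ne z$, and put $R=\|x-z\|$ and $L=L_0+L_1P(x)$. Suppose that $\delta(\cdot)\le\delta$ on $B(z,2R)$ and that*
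$$\theta:=\frac{\sqrt{\min\{m,d\}}\;\delta}{LR}\le1.$$
*Then $\sigma(x)\le C\,LR\,\theta^{1/7}$.*

The proof occupies Appendix C. The instances of Theorem 3.2 with $\kappa=2$ have $L_1=0$ and $P\le LR\le2P$, so they satisfy $\sigma(x)\ge c\,LR\sqrt\theta$ for an absolute $c>0$. Hence, along any sequence of parameters with $m,d\ge2$, the worst case of $\sigma(x)/(LR)$ tends to zero **if and only if** $\theta\to0$. This threshold is sharp. We do not claim that the exponent $1/7$ is.

## 4 EXTENSIONS

### 4.1 Individual Clients

Many federated analyses bound the worst client rather than the mean. The next result covers that case and all intermediate ones.

**Theorem 4.1** (Heterogeneity profile). *Under the hypotheses of Theorem 3.1, for every $1\le k\le m$,*
$$\sigma_{(k)}(x)^2\le C_\kappa\min\Big\{P^2,\ \frac mk\sqrt{\min\{k,d\}}\;\delta P\Big\}.$$
*For each $k$, the reverse inequality, with $c_\kappa$ in place of $C_\kappa$, holds for some instance as in Theorem 3.2.*

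The two directions are proved in Appendices E.1 and D. The factor $m$ is thus unavoidable for the worst client. For a typical client it falls to $\sqrt{\min\{m,d\}}$.

### 4.2 Stochastic Gradients

Because Theorem 3.1 is uniform in the population size, it can be applied to individual data points.

**Corollary 4.2** (Noise forces dispersion). *Let each client hold $N$ sample losses $F_i(\cdot,\xi)$ satisfying Assumption 2.1, and let clients sample uniformly and independently. Fix $x$, and let $P>0$ be the largest sample-gradient norm at $x$. Suppose that, from every starting point in $B(x,2P/\mu)$, a full-participation round with one sample per client has expected norm dispersion at most δ. Then*
$$\delta\ge\frac{\sigma_{tot}^2}{C_\kappa\sqrt d\,P},\qquad \sigma_{tot}:=\operatorname{avg}_i\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f(x)\|.$$

Appendix E.2 contains the reduction. With one local step, the floor in Theorem 3.1 of Anonymous (2027) has order $\sigma_{loc}/\sqrt m+\delta$. Suppose that δ is uniform over starting points as above, κ is fixed, and $\sigma_{loc}$ is comparable to $\sigma_{tot}$. Then δ dominates this floor once $m$ exceeds a constant multiple of $d(P/\sigma_{tot})^2$.

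## 5 COMPARISON WITH PRIOR WORKS

**Normalization bias.** Koloskova et al. (2023) quantify the bias of clipping in terms of gradient noise. Anonymous (2027) introduce δ and bound the optimization error in terms of it. We study the reverse implication, from δ to heterogeneity and noise.

**Determination by gradient norms.** The case $\delta\equiv0$ follows from Boulmezaoud et al. (2018, Theorem 3.8) for $C^2$ functions and from Pérez-Aros et al. (2021) without that regularity. The former proof uses positivity of the Hessian to show that a discrepancy between two vector fields cannot decrease along a trajectory. Our estimate of the term $T_1$ in Appendix A adapts this idea to a population.

**Stability of determination.** The closest quantitative work is Daniilidis & Drusvyatskiy (2023, Theorem 3.1); see also Daniilidis et al. (2023). For two convex functions whose gradient norms differ uniformly by ρ, they bound the difference of values by $O(\sqrt\rho)$, or by $O(K_d\rho)$ with a constant $K_d$ for which their estimate is superexponential in $d$. Taking $\rho=m\delta$ and interpolating with smoothness gives gradient bounds of order $(m\delta)^{1/4}$ and $(K_dm\delta)^{1/2}$ at unit scale. Both are vacuous when $\delta\ge1/m$. Our bounds need only average closeness, and they remain informative up to the optimal scale $1/\sqrt{\min\{m,d\}}$.

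**Proof techniques.** Maximizing over auxiliary variables follows the comparison arguments of viscosity theory (Crandall et al., 1992). We also use Gaussian integration by parts (Stein, 1981), Gaussian smoothing as in Nesterov & Spokoiny (2017), and the Pasch–Hausdorff envelope (Bauschke & Combettes, 2017, Chapter 12).

## 6 CONCLUSION

For convex clients, a norm-dispersion bound over a region is also a heterogeneity bound. At a fixed condition number we determined the conversion up to constants, for the mean and for every order statistic. For general convex clients we determined the threshold at which it takes effect. The optimal dependence on κ remains open, as does the optimal exponent in Theorem 3.3, which lies between $1/7$ and $1/2$.

# APPENDIX

## A A MAXIMUM PRINCIPLE FOR A POPULATION OF CLIENTS

We center both dispersion and heterogeneity optimally:
$$\Delta(x)=\min_{c\in\mathbb R}\operatorname{avg}_i\big|\|\nabla F_i(x)\|-c\big|,\qquad J(x)=\min_{q\in\mathbb R^d}\operatorname{avg}_i\|\nabla F_i(x)-q\|.$$
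Then $\Delta(x)\le\delta(x)$ and $J(x)\le\sigma(x)\le2J(x)$.

A minimizing $q$ is a geometric median. We always choose it in the convex hull of the $\nabla F_i(x)$, which is possible by projection. Its optimality condition provides vectors $v_i^*$ of norm at most one that sum to zero and satisfy $\langle v_i^*,\nabla F_i(x)-q\rangle=\|\nabla F_i(x)-q\|$. Consequently,
$$J(x)=\max\Big\{\operatorname{avg}_i\langle v_i,\nabla F_i(x)\rangle:\ \|v_i\|\le1,\ \textstyle\sum_iv_i=0\Big\}.\tag{1}$$

**Lemma A.1.** *Let the $F_i$ be μ-strongly convex, with $0\le\mu\le1$, and let their gradients be 1-Lipschitz. Suppose that*

- *$\|\nabla F_i(0)\|\le1$ for all $i$;*
- *$\langle\nabla F_i(y),y\rangle\ge0$ for all $i$ whenever $\|y\|=1$;*
- *$\Delta\le\theta/\sqrt\nu$ on $B(0,2)$, where $0<\theta\le1/4$.*

*Then for all $M\ge3$ and $\beta\ge0$ there is $x\in B(0,1)$, with geometric median $q$, such that*
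$$\max_{B(0,1)}J\le3J(x)+8\sqrt\theta+\beta,\tag{2}$$
$$\tfrac34\mu J(x)+\beta\langle x,q\rangle\le14e^{-M^2/2}J(x)+90M\sqrt\theta.\tag{3}$$

*Proof.* Put $h_i=F_i-f$, $r=\sqrt\theta$, $s=r/\sqrt\nu$, and $\varepsilon=2e^{-M^2/2}\le1/4$.

**A shared Gaussian perturbation.** Let $\Gamma\in\mathbb R^{d\times\nu}$ have orthonormal columns. Let $a_1,\dots,a_m\in\mathbb R^\nu$ satisfy $\|a_i\|\le1$ and $\sum_ia_i=0$, and put $v_i=\Gamma a_i$. Every family admissible in (1) has this form, because it spans at most ν dimensions. For $g\sim\mathcal N(0,I_\nu)$ set $Z=s\Gamma g$. Then
$$\mathbb E\|Z\|\le r,\qquad \mathbb E(\|Z\|-r)^2\le\frac{\operatorname{Var}\|Z\|^2}{r^2}=\frac{2r^2}\nu.\tag{4}$$

Fix a $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-M,M]$, vanishes outside $[-M-1,M+1]$, and satisfies $|\chi'|\le2$. With $z_i=\langle a_i,g\rangle$, define
$$\chi_i=\chi(z_i),\qquad \psi_i=z_i\chi(z_i)-\|a_i\|^2\chi'(z_i).$$
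Then $\mathbb E(1-\chi_i)\le\varepsilon$ and $|\psi_i|\le2M$. For a locally Lipschitz function $u$ whose local Lipschitz constant grows at most polynomially, Gaussian integration by parts gives
$$\frac1s\mathbb E[\psi_i\,u(x+Z)]=\mathbb E[\chi_i\,\partial_{v_i}u(x+Z)].\tag{5}$$
The derivative is taken within $x+\operatorname{range}\Gamma$, on which $u$ is differentiable almost everywhere.

**The auxiliary functional.** Define
$$\Psi(x,\Gamma,a)=\operatorname{avg}_i\mathbb E[\chi_i\langle v_i,\nabla h_i(x+Z)\rangle]=\frac1s\operatorname{avg}_i\mathbb E[\psi_ih_i(x+Z)].$$
It is continuous, and the second expression shows that it is $C^1$ in $x$. Since $\nabla h_i$ is 2-Lipschitz, $\sum_iv_i=0$, and $\sigma\le2J$,
$$\big|\Psi(x,\Gamma,a)-\operatorname{avg}_i\langle v_i,\nabla F_i(x)\rangle\big|\le2r+2\varepsilon J(x).\tag{6}$$

From now on, let $(x,\Gamma,a)$ maximize $\Psi-\frac\beta2\|x\|^2$ over the compact set of admissible triples with $\|x\|\le1$. Compare it with any $y\in B(0,1)$, equipped with an optimal family in (1). By (6),
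$$(1-2\varepsilon)J(y)-2r-\beta/2\le(1+2\varepsilon)J(x)+2r,$$
which proves (2).

Write $J=J(x)$ and $u_i=\nabla F_i(x)-q$. In the same comparison with $y=x$, the penalties cancel, and we obtain
$$\operatorname{avg}_i\gamma_i\le4r+4\varepsilon J,\qquad \gamma_i:=\|u_i\|-\langle v_i,u_i\rangle\ge0.\tag{7}$$

**Moving along the geometric median.** With $q$ held fixed, define the functions
$$Q_i=\tfrac12\|\nabla F_i-q\|^2,\qquad \bar Q=\operatorname{avg}_jQ_j,\qquad e_i=\tfrac12\|\nabla F_i\|^2-\operatorname{avg}_j\tfrac12\|\nabla F_j\|^2.$$
Expanding the squares gives $\langle\nabla h_i,q\rangle=-Q_i+\bar Q+e_i$. Evaluating all functions inside expectations at $x+Z$, we have
$$\beta\langle x,q\rangle\overset{①}{\le}\langle\nabla_x\Psi,q\rangle\overset{②}{=}-\underbrace{\operatorname{avg}_i\mathbb E[\chi_i\partial_{v_i}Q_i]}_{T_1}+\underbrace{\operatorname{avg}_i\mathbb E[\chi_i\partial_{v_i}\bar Q]}_{T_2}+\underbrace{\tfrac1s\operatorname{avg}_i\mathbb E[\psi_ie_i]}_{T_3}.\tag{8}$$
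For ①, maximality shows that $\nabla_x\Psi-\beta x$ vanishes if $\|x\|<1$ and is a nonnegative multiple of $x$ if $\|x\|=1$. In the latter case $\langle x,q\rangle\ge0$, because $q$ is a convex combination of the $\nabla F_i(x)$. Step ② uses the expansion above and (5).

**The term $T_1$.** Wherever $\partial_v\nabla F_i$ exists, it equals $Av$ for some symmetric matrix with $\mu I\preceq A\preceq I$. For difference quotients of a $C^2$ function, this follows by averaging the Hessian along a segment. The general case follows by mollification and compactness of this set of matrices.

For such an $A$, a unit vector $\hat u$, and $\|v\|\le1$, polarization gives
$$\langle(A-\mu I)v,\hat u\rangle\ge-\tfrac14\|v-\hat u\|^2\ge-\tfrac12\big(1-\langle v,\hat u\rangle\big).$$
Hence $\langle Av_i,u_i\rangle\ge\mu\|u_i\|-\frac32\gamma_i$, and almost surely
$$\partial_{v_i}Q_i(x+Z)=\langle Av_i,\nabla F_i(x+Z)-q\rangle\ge\mu\|u_i\|-\tfrac32\gamma_i-\|Z\|.$$
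Multiplying by $\chi_i\in[0,1]$ and using (4) and (7), we obtain
$$T_1\ge\tfrac34\mu J-7r-6\varepsilon J.\tag{9}$$

**The term $T_2$.** Almost surely, $\sum_i\partial_{v_i}\bar Q=0$ and $|\partial_{v_i}\bar Q(x+Z)|\le J+\|Z\|$. Replacing $\chi_i$ by $\chi_i-1$ therefore gives
$$T_2\le\varepsilon J+r.\tag{10}$$

**The term $T_3$.** If $\|Z\|\le1$, then $x+Z\in B(0,2)$ and all gradient norms there are at most 3. Taking $c$ to be a median of these norms,
$$\operatorname{avg}_i|e_i|\le\operatorname{avg}_i\big|\|\nabla F_i\|^2-c^2\big|\le6\theta/\sqrt\nu.$$
If $\|Z\|>1$, all gradient norms are at most $3\|Z\|$. Since $r\le1/2$, we then have $|e_i|\le\frac92\|Z\|^2\le18(\|Z\|-r)^2$. By (4),
$$T_3\le\frac{2M\sqrt\nu}{r}\Big(\frac{6\theta}{\sqrt\nu}+\frac{36r^2}\nu\Big)\le84M\sqrt\theta.\tag{11}$$
Average dispersion suffices in this step because every client is evaluated at the same random point.

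Substituting (9)–(11) into (8) proves (3). □

## B PROOF OF THEOREM 3.1

*Proof.* We use only the weaker hypothesis $\Delta\le\delta$ on $B(x,2P/\mu)$, as Appendix E will require. The case $P=0$ is trivial, and the case $\delta=0$ follows by a limit.

Put $R=P/\mu$, so that $LR=\kappa P$, and define $G_i(y)=F_i(x+Ry)/(LR^2)$. These functions are $(1/\kappa)$-strongly convex, have 1-Lipschitz gradients, and satisfy $\|\nabla G_i(0)\|\le1/\kappa$. For $\|y\|=1$,
$$\langle\nabla G_i(y),y\rangle\ge1/\kappa-\|\nabla G_i(0)\|\ge0.$$
Their dispersion on $B(0,2)$ is at most $\theta/\sqrt\nu$, where $\theta=\sqrt\nu\,\delta/(\kappa P)$.

If $\theta>1/4$, the theorem follows from $\sigma(x)\le2P$. Otherwise, apply Lemma A.1 to the $G_i$ with $\beta=0$ and $M^2=2\log(100\kappa)$. Since $14e^{-M^2/2}\le1/(4\kappa)$, inequality (3) bounds $J$ at the point provided by the lemma by $180\kappa M\sqrt\theta$. Then (2) gives $J(0)\le C\kappa M\sqrt\theta$. Undoing the scaling,
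$$\sigma(x)^2\le\big(2\kappa P\,J(0)\big)^2\le C\kappa^3M^2\sqrt\nu\,\delta P.\qquad\square$$

## C PROOF OF THEOREM 3.3

*Proof.* As before, we may assume that $P(x)>0$ and $\delta>0$.

**Reduction to standard smoothness.** Put $\bar P=2P(x)$ and define
$$\tilde F_i(y)=\min_w\{F_i(w)+\bar P\|y-w\|\}.$$
The function $\tilde F_i$ is convex. The minimum is attained because $F_i(w)\ge F_i(x)-P(x)\|w-x\|$. A minimizer $w$ satisfies $\|\nabla F_i(w)\|\le\bar P$, with equality if $w\ne y$. Moreover, $w=y$ is a minimizer exactly when $\|\nabla F_i(y)\|\le\bar P$.

Since $L_0+L_1\bar P\le2L$, for $\|v\|\le1/L_1$ we have
$$\tilde F_i(y+v)\le F_i(w+v)+\bar P\|y-w\|\le\tilde F_i(y)+\langle\nabla F_i(w),v\rangle+L\|v\|^2.$$
Together with convexity, this shows that $\tilde F_i$ is differentiable with $\nabla\tilde F_i(y)=\nabla F_i(w)$. It also shows that $L\|\cdot\|^2-\tilde F_i$ is locally convex, hence convex. Therefore $\nabla\tilde F_i$ is $2L$-Lipschitz, and
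$$\|\nabla\tilde F_i\|=\min\{\|\nabla F_i\|,\bar P\},\qquad \nabla\tilde F_i(x)=\nabla F_i(x).$$
In particular, Δ does not increase and $\sigma(x)$ is unchanged.

**Reduction to a common minimizer.** One client gradient vanishes at $z$, so $H(z)=0$ and $\operatorname{avg}_i\|\nabla\tilde F_i(z)\|\le\delta$. Subtract $\langle\nabla\tilde F_i(z),\cdot\rangle$ from $\tilde F_i$. This changes Δ by at most δ and σ by at most $2\delta$, and it makes $z$ a common minimizer.

Now move $z$ to the origin, divide lengths by $R$, and divide gradients by $2LR$. The resulting functions $G_i$ are convex, have 1-Lipschitz gradients, and are minimized at 0. They satisfy $\Delta\le\theta/\sqrt\nu$ on $B(0,2)$ and $J\le1$ on $B(0,1)$. Since $\delta\le LR\theta$, it suffices to prove
$$\max_{B(0,1)}J\le C\theta^{1/7}\quad\text{for }\theta\le1/4.$$

**A substitute for strong convexity.** We claim that at each $y\in B(0,1)$, with geometric median $q$,
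$$J(y)^2\le16\big(\langle y,q\rangle+\theta\big).\tag{12}$$
Write $g_i=\nabla G_i(y)$, $u_i=g_i-q$, $D=\langle y,q\rangle$, and $J=J(y)$. Cocoercivity gives $\|g_i\|^2\le\langle g_i,y\rangle$. As $q$ is a convex combination of the $g_i$, it follows that
$$\|q\|^2\le D,\qquad \|2q-y\|\le1,\qquad \|u_i\|^2+\langle u_i,2q-y\rangle\le D.$$
If $\|q\|\ge J/4$, then (12) holds. Suppose that $\|q\|<J/4$, and let $p$ be the fraction of clients with $\|u_i\|<J/4$.

These clients have $\|g_i\|<J/2$, while $\operatorname{avg}_i\|g_i\|\ge J$. The mean absolute deviation of the norms from their mean is at most $2\Delta(y)\le2\theta$. Hence $p\le4\theta/J$.

Take the optimal vectors $v_i^*$ preceding (1). The quantity $\|u_i\|+\langle v_i^*,2q-y\rangle$ is at most $4D/J$ when $\|u_i\|\ge J/4$, and at most $J/4+1$ otherwise. Averaging and using $\sum_iv_i^*=0$ gives
$$J\le4D/J+J/4+4\theta/J,$$
which proves (12).

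**Final bound.** Apply Lemma A.1 with $\mu=0$, $M^2=9+\log(1/\theta)$, and $\beta=(M\sqrt\theta)^{1/3}$. At the resulting point $y$, inequality (3) gives $\beta\langle y,q\rangle\le91M\sqrt\theta$. By (12), $J(y)\le C(\beta+\sqrt\theta)$. Then (2) gives
$$\max_{B(0,1)}J\le C(\beta+\sqrt\theta)\le C\theta^{1/7}.\qquad\square$$

## D PROOF OF THE LOWER BOUNDS

*Proof.* We prove the lower bound in Theorem 4.1. Theorem 3.2 is the case $k=m$, since $\sigma\ge\sigma_{(m)}$. By rescaling arguments and values, it suffices to take $P=1$ and to produce Hessians that all lie in one interval with endpoint ratio at most κ.

**Construction.** Put
$$\ell=\min\{k,d-1\},\qquad a^2=\min\{1,\ \delta m\sqrt\ell/k\}.$$
Write points as $x=(y,a\zeta)$ with $y\in\mathbb R$ and $\zeta\in\mathbb R^{d-1}$. Let $w=(y,\zeta)$ and $S=\operatorname{diag}(a,1,\dots,1)$. Let $v_1,\dots,v_k$ run cyclically through the coordinate vectors $\mathbf e_1,\dots,\mathbf e_\ell,-\mathbf e_1,\dots,-\mathbf e_\ell$ of the ζ-space, and put $t_i=\langle v_i,\zeta\rangle$.

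Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Let $0<\tau\le1/4$ be a constant to be chosen. For $y>0$ define
$$\Theta=\frac{1+\|\zeta\|^2}{y^2},\qquad p=\tau^2\int_2^\Theta\varphi(u)^2\,du,$$
$$b=\frac{2\tau\varphi(\Theta)}y\sqrt{1-\tau^2\varphi(\Theta)^2\Big(a^2\Theta^2+\frac{\|\zeta\|^2}{y^2}\Big)}.$$
Both $p$ and $b$ vanish outside $\Omega=\{y>0,\ \Theta\le2\}$. On Ω we have $y\ge1/\sqrt2$ and $\|\zeta\|\le\sqrt2\,y$, and the radicand is at least $5/8$. Thus $p$ and $b$ extend by zero to smooth functions of $w\in\mathbb R^d$. With $\Phi_i=p+t_ib$, set
$$F_i(x)=\tfrac12\|x\|^2+a^2\Phi_i(w)\quad(i\le k),\qquad F_i(x)=\tfrac12\|x\|^2\quad(i>k).$$
Derivatives of $p$, $b$ and $\Phi_i$ below are taken with respect to $w$.

**Conditioning.** On Ω, each of $p/\tau$, $yb/\tau$ and $t_ib/\tau$ is a function of $(1/y,\zeta/y)$ whose derivatives up to order two are bounded by an absolute constant. The $j$-th derivative of the map $w\mapsto(1/y,\zeta/y)$ is $O(y^{-j})$ there, for $j=1,2$. Hence
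$$|b|+\|\nabla p\|\le C\tau/y,\qquad \|\nabla b\|\le C\tau/y^2,\qquad \|\nabla^2\Phi_i\|\le C\tau.\tag{13}$$
For $i\le k$ we have
$$\nabla F_i=x+aS\nabla\Phi_i,\qquad \nabla^2F_i=I+S\nabla^2\Phi_iS.$$
For τ small in terms of κ alone, all Hessians therefore lie in a common positive interval with endpoint ratio at most $\min\{\kappa,2\}$. Every client is minimized at the origin.

**Dispersion.** We have $\nabla p=\tau^2\varphi(\Theta)^2(-2\Theta/y,\ 2\zeta/y^2)$, and so $\langle w,\nabla p\rangle=-2\tau^2\varphi(\Theta)^2/y^2$. The definition of $b$ gives the exact cancellation
$$2\langle w,\nabla p\rangle+\|S\nabla p\|^2+b^2=0.$$
Since $\nabla\Phi_i=\nabla p+bv_i+t_i\nabla b$, for $i\le k$ we obtain
$$\begin{aligned}\frac{\|\nabla F_i\|^2-\|x\|^2}{a^2}&=2\langle w,\nabla\Phi_i\rangle+\|S\nabla\Phi_i\|^2\\&=2t_i\big(b+\langle w,\nabla b\rangle\big)+2b\langle\nabla p,v_i\rangle+2t_i\langle S\nabla p+bv_i,S\nabla b\rangle+t_i^2\|S\nabla b\|^2.\end{aligned}$$
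Here $\langle\nabla p,v_i\rangle=2\tau^2\varphi(\Theta)^2t_i/y^2$. By (13), the right side has absolute value at most $C\tau|t_i|/y$ on Ω, and it vanishes elsewhere.

On Ω we have $\|x\|\ge1/\sqrt2$. Each coordinate is used by at most $2k/\ell$ of the $v_i$, so the Cauchy–Schwarz inequality gives $\sum_{i\le k}|t_i|\le2ky/\sqrt\ell$ there. Consequently, at every point,
$$\operatorname{avg}_i\big|\|\nabla F_i(x)\|-\|x\|\big|\le\frac{C\tau a^2k}{m\sqrt\ell}\le C\tau\delta.$$

It remains to center at the harmonic mean. For $x\ne0$,
$$H(x)-\|x\|=\operatorname{avg}_i\frac{H(x)}{\|\nabla F_i(x)\|}\big(\|\nabla F_i(x)\|-\|x\|\big),$$
and each ratio is at most 2 by the conditioning and the common minimizer. Hence $\delta(x)\le C\tau\delta\le\delta$ for small τ. Also $\delta(0)=0$.

**Heterogeneity.** At $x=(1,0)$, for $i\le k$,
$$\nabla F_i(x)=\big(1-2\tau^2a^2,\ \ 2\tau a\sqrt{1-\tau^2a^2}\;v_i\big),$$
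while $\nabla F_i(x)=(1,0)$ for $i>k$. All these vectors have norm one.

The cyclic ordering gives $\|\frac1m\sum_{i\le k}v_i\|\le\sqrt\ell/m\le1/\sqrt2$. Therefore, for each $i\le k$,
$$\|\nabla F_i(x)-\nabla f(x)\|\ge2\tau a\sqrt{1-\tau^2a^2}\,\big(1-1/\sqrt2\big)\ge\tau a/2.$$
Thus $\sigma_{(k)}(x)^2\ge\tau^2a^2/4$. Since $\ell\ge\min\{k,d\}/2$, this is the required bound. □

## E EXTENSION PROOFS

### E.1 Upper Bound in Theorem 4.1

*Proof.* The estimate $\sigma_{(k)}\le2P$ is immediate. If $\sigma_{(k)}\le4\sigma$, the other estimate follows from Theorem 3.1, because $(m/k)\sqrt{\min\{k,d\}}\ge\sqrt\nu$.

Suppose that $\sigma_{(k)}>4\sigma$. By Markov's inequality, $k<m/4$, and at least $m/2$ clients deviate from $\nabla f(x)$ by at most $2\sigma<\sigma_{(k)}/2$. Pair $k$ of these with the $k$ most deviant clients. Within each pair, the gradients at $x$ differ by at least $\sigma_{(k)}/2$. The resulting population of $2k$ clients therefore has mean heterogeneity at least $\sigma_{(k)}/4$ about its own average.

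On $B(x,2P/\mu)$, this population has $\Delta\le m\delta/(2k)$. Applying Appendix B to it gives
$$\frac{\sigma_{(k)}^2}{16}\le C_\kappa\sqrt{\min\{2k,d\}}\;\frac{m\delta}{2k}\,P.\qquad\square$$

### E.2 Proof of Corollary 4.2

*Proof.* Fix a starting point in the ball. Let $X_i$ be the norm of the gradient sampled there by client $i$, and let $(X_i')$ be an independent copy of $(X_i)$. By hypothesis, $\operatorname{avg}_i\mathbb E|X_i-H|\le\delta$, where $H$ is the harmonic mean of the $X_i$.

By independence and the triangle inequality through $H$,
$$\frac1{m^2}\sum_{i\ne j}\mathbb E|X_i-X_j'|=\frac1{m^2}\sum_{i\ne j}\mathbb E|X_i-X_j|\le2\delta.$$
With indices taken cyclically, $\mathbb E|X_i-X_i'|\le2\mathbb E|X_i-X_{i+1}|$. The diagonal terms thus contribute at most $4\delta/m\le2\delta$. It follows that
$$\min_c\operatorname{avg}_i\mathbb E|X_i-c|\le\frac1{m^2}\sum_{i,j}\mathbb E|X_i-X_j'|\le4\delta.$$
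The left side is Δ for the population of all $mN$ sample losses, whose mean heterogeneity at $x$ is $\sigma_{tot}$. Applying Appendix B to that population, with $\min\{mN,d\}\le d$, proves the claim. □
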